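# Exact Strategyproofness and Nearly Credit-Fair Utilities in Large Pools with Bounded Bursts

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who pool their resources should be repaid later for what they lend now. Zahedi and Freeman formalized this requirement as *credit fairness* and showed that it conflicts with strategyproofness and Pareto efficiency. We show that the conflict vanishes as the pool grows, without any concession on incentives or efficiency. Our mechanism draws one random order of the agents. For every order, it is exactly strategyproof, is Pareto efficient, and satisfies sharing incentives. Suppose that no agent owns more than $1/N$ of the pool or demands more than $K\ge 2$ times their endowment. Then, for every fixed demand sequence and every horizon, the expected total shortfall from the utilities of a particular credit-fair, efficient mechanism is an $O((K\log K/N)^{1/3})$ fraction of the supply. Memoryless mechanisms lose at least $1/4$ in the worst case. A second instantiation, also exactly strategyproof and efficient, approaches dynamic max-min fairness at rate $O((K\log^2K/N)^{1/5})$. Finally, a worst-case loss of $\Omega(1/N)$ against credit fairness is unavoidable for $K\ge3$. This removes the anonymity assumption from the original impossibility theorem.

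## 1 Introduction

We consider agents who place fixed endowments in a common pool and whose demands change from round to round. Three properties are standard in this setting. *Pareto efficiency (PE)* forbids wasting a unit that somebody wants. *Sharing incentives (SI)* makes participation at least as good as staying out. *Strategyproofness (SP)* makes truthful reporting optimal.

Static max-min fairness (SMMF) has all three properties, but it forgets who lent what. Dynamic max-min fairness (DMMF) [8], Karma [13], and LendRecoup [14] use the history to restore long-term fairness, and all three can be manipulated. Zahedi and Freeman [14] explain why. They capture the repayment of lenders in an axiom, *credit fairness*, and prove that no anonymous mechanism combines it with SP and PE.

Their theorem does not say how much long-term fairness must be given up. Simply enlarging the pool does not repair the known mechanisms. SMMF can misdirect a quarter of all resources in arbitrarily large pools, and every credit-fair, efficient mechanism remains manipulable in such pools (Section 4).

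We show that, when bursts are bounded, a large pool needs to give up almost nothing. Our mechanism, TwoPass, keeps the agents in one random order forever. In each round, a forward pass moves a pot along this order. Each agent adds their endowment and draws an amount determined by their report, their account, and the size of the pot. A backward pass then distributes what is left, free of charge. Two facts drive the analysis.

- **An agent cannot influence another account that affects them.** Their reports change only their own account and those of later agents. Their allocation depends only on their own account and those of earlier agents. This gives exact SP together with exact PE (Theorem 2).
- **Errors are never amplified.** The forward pass is nonexpansive in the accounts. We can therefore analyze each round from the accounts of an ideal mechanism, which are independent of the order. One permutation then suffices for arbitrarily many rounds (Theorem 3).

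The construction applies to a general class of history-dependent rules. We apply it to credit fairness, where it also preserves SI exactly (Theorem 4). We then apply it to DMMF with a guaranteed share, the allocation rule underlying Karma (Theorem 5). To our knowledge, these are the first exactly SP and PE mechanisms with vanishing loss against either benchmark that need no distributional assumptions. Table 1 summarizes the picture for credit fairness.

| Mechanism | PE | SP | SI | Worst-case loss against a credit-fair, PE benchmark |
|---|---|---|---|---|
| SMMF | Yes | Yes | Yes | at least $1/4$, for every benchmark |
| LendRecoup | Yes | No | Yes | $0$, against itself |
| TwoPass | Yes | Yes | Yes | $O((K\log K/N)^{1/3})$, against CMM (Section 4.1) |

**Table 1.** Loss is the expected total shortfall as a fraction of supply. Endowments are at most $1/N$ of the pool, and demands are at most $K$ times endowments.

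The fairness guarantee is summed over agents, and this is necessary. Theorem 1 shows that, in the worst case, some agent's utility must differ from the credit-fair one by a constant fraction of their contribution.

## 2 Related Work

The model is due to Freeman et al. [8]. They show that SMMF satisfies SP, PE, and SI, and that DMMF is manipulable. Their flexible lending mechanism is SP and uses the history. However, it guarantees only half of the SI utility, and its efficiency guarantee is asymptotic and assumes symmetric agents with i.i.d. demands. Sadok et al. [12] retain incentive compatibility by attaching only a small, exponentially decaying penalty to past usage. Fikioris et al. [6] instead keep long-term fairness and relax incentives. For equal weights, they place the largest gain from manipulating DMMF between factors $\sqrt2$ and $3/2$.

The closest work is that of Zahedi and Freeman [14]. Our credit-fair benchmark is a variant of their mechanism, and our proofs of Proposition 1 and of SI adapt their arguments. They ask whether their impossibility theorem holds without anonymity. Theorem 1 shows that it does, using a modification of their instance.

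Other work assumes stochastic values and proves robust guarantees for individual agents [7, 9, 10]. Large markets have also been used to obtain approximate strategyproofness [3], and random arrival orders to obtain approximately efficient assignments without money [11]. Here the incentive and efficiency properties are exact at every pool size.

Two of our tools have clear precedents. Setting a price from earlier agents in a random order is standard in online allocation [1, 2, 5], and our pot acts like a dual variable in that literature. The principle that order-preserving, conservative maps are $\ell_1$-nonexpansive is due to Crandall and Tartar [4]. Fikioris et al. [6] use the same one-sided distance to analyze DMMF.

## 3 Preliminaries

Write $z^+=\max(z,0)$ and $\|\mathbf v\|_+=\sum_i v_i^+$. There are $n$ agents with endowments $e_i>0$. Let $E=\sum_i e_i$ and $N=E/\max_i e_i$, so that $N=n$ for equal endowments.

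In round $t$, agent $i$ has demand $d_{i,t}\ge0$ and reports $r_{i,t}\ge 0$. Using the reports so far, a mechanism chooses allocations $a_{i,t}\ge0$ with sum at most $E$. Utilities are $u_{i,t}=\min(d_{i,t},a_{i,t})$ and $U_{i,T}=\sum_{t\le T}u_{i,t}$. We fix a parameter $K\ge2$ and call demands *$K$-bounded* if $d_{i,t}\le Ke_i$ for all $i$ and $t$.

**Properties of Mechanisms.** We use the definitions of [14].

- **PE:** in every round, $\sum_i\min(r_{i,t},a_{i,t})=\min(E,\sum_i r_{i,t})$.
- **SI:** whatever the others report, a truthful agent has $U_{i,T}\ge\sum_{t\le T}\min(d_{i,t},e_i)$ for all $T$.
- **SP:** for every $T$ and all report sequences of the others, reporting truthfully in every round maximizes $U_{i,T}$.

A randomized mechanism has a property *ex post* if it has it for every outcome of its randomness. It is *SP in expectation*, a weaker condition, if truthful reporting maximizes $\mathbb E\,U_{i,T}$.

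**Definition 1** ([14]). Identify reports with demands. A mechanism is *credit fair* if there are history-dependent balances $c_{i,t}$, with $c_{i,1}=0$ and increments $\Delta c_{i,t}=c_{i,t+1}-c_{i,t}$, that always satisfy the following.

- (CF1) $\Delta c_{i,t}$ lies between $0$ and $e_i-u_{i,t}$.
- (CF2) $\Delta c_{i,t}\ge\sum_{j\ne i}(u_{j,t}-e_j)$ whenever this sum is positive.
- (CF3) $\sum_i\Delta c_{i,t}\le0$.
- (CF4) $a_{i,t}\ge\min(d_{i,t},\,e_i+\min(0,c_{i,t}))$.
- (CF5) If $a_{j,t}>(e_j+c_{j,t})^+$ for some $j$, then $a_{i,t}\ge\min(d_{i,t},\,e_i+c_{i,t})$ for all $i$.

We rely on one earlier result, and only for lower bounds.

**Lemma 1** ([14, Lemma 1]). *For a credit-fair, PE mechanism, $\Delta c_{i,t}=e_i-a_{i,t}$ in every round with $\sum_jd_{j,t}\ge E$.*

## 4 Fairness Loss

We begin with an instance on which credit fairness determines the outcome.

**Example 1.** An even number of agents have unit endowments. For $R$ rounds, half of them (the lenders) demand $0$ and the others demand $2$. For the next $R$ rounds, everybody demands $2$. Consider any credit-fair, PE mechanism. By Lemma 1, the second phase starts with balances $R$ for lenders and $-R$ for borrowers. By (CF5) and induction, every lender receives $2$ throughout that phase. SMMF gives each of them only $1$.

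### 4.1 Formal Definition

**Definition 2.** Fix a demand sequence, reported truthfully and chosen independently of the mechanism's randomness. The *loss* of a mechanism $M$ against a benchmark mechanism $C$ is
$$\mathrm{Loss}_T(M,C)=\frac1{TE}\,\mathbb E\sum_i\big(U^C_{i,T}-U^M_{i,T}\big)^+ .$$

The loss is at most $1$ and satisfies the triangle inequality. If both mechanisms are ex post PE, their total utilities agree. The loss is then half the expected $\ell_1$ distance between the utility vectors, divided by $TE$.

Our credit-fair benchmark is *credit max-min* (CMM). It keeps balances $c_{i,t}=\sum_{\tau<t}(e_i-a_{i,\tau})$ and sets $\kappa_i=(e_i+c_{i,t})^+$. It uses the first applicable case below, with $z$ chosen so that the allocations sum to $E$.

1. If $\sum_i\min(d_{i,t},\kappa_i)\ge E$, then $a_{i,t}=\min(d_{i,t},\kappa_i,ze_i)$ with $z\ge1$.
2. If $\sum_id_{i,t}\ge E$, then $a_{i,t}=\min(d_{i,t},\kappa_i+ze_i)$ with $z\ge0$.
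3. Otherwise, $a_{i,t}=\max(d_{i,t},ze_i)$ with $0\le z\le1$.

Such a $z$ exists by continuity. CMM differs from LendRecoup only in case 2, where LendRecoup divides the surplus according to cumulative allocations.

### 4.2 Properties

**Proposition 1.** *CMM is credit fair and PE.*

The verification is in Appendix A. Next, call a mechanism *memoryless* if the distribution of its round-$t$ allocation depends only on $t$ and the round-$t$ reports.

**Proposition 2.** *Let $n$ and $T$ be even and let endowments be $1$. For every memoryless $M$, there are $2$-bounded demands with $\mathrm{Loss}_T(M,C)\ge1/4$ for every credit-fair, PE mechanism $C$.*

*Proof.* Use Example 1 with $R=T/2$. In the second phase, one half of the agents receives at most $nR/2$ in expectation, regardless of the first phase. Make that half the lenders. Under $C$ they receive $nR$. ∎

Memory cannot bring the loss all the way to zero.

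**Theorem 1.** *Let $n\ge3$, let endowments be $1$, and let $T$ be a multiple of $6$. Let $M$ be ex post PE and SP in expectation, and let $C$ be credit fair and PE. There are $3$-bounded demands for which*
$$|\mathbb E\,U^M_{1,T}-U^C_{1,T}|\ge \frac{T}{12}\qquad\text{and}\qquad\mathrm{Loss}_T(M,C)\ge\frac1{12n}.$$
*In particular, no mechanism for these agents is SP, PE, and credit fair, even without anonymity.*

*Proof.* Agents $4,\dots,n$ always demand $1$. Total demand will always be at least $E$, so (CF4), PE, and Lemma 1 imply that these agents always receive $1$ under $C$. For agents 1–3, consider two instances $I$ and $I'$ with six phases of $R=T/6$ rounds each. The table gives per-round allocations under $C$, and end-of-phase balances divided by $R$.

| Phase | Demands | Allocation in $I$ | Balances | Allocation in $I'$ | Balances |
|---|---|---|---|---|---|
| 1 | $(1,3,0)$ in $I$; $(0,3,0)$ in $I'$ | $(1,2,0)$ | $(0,-1,1)$ | $(0,3,0)$ | $(1,-2,1)$ |
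| 2 | $(2,1,0)$ | $(2,1,0)$ | $(-1,-1,2)$ | $(2,1,0)$ | $(0,-2,2)$ |
| 3 | $(1,0,3)$ | $(0,0,3)$ | $(0,0,0)$ | $(1,0,2)$ | $(0,-1,1)$ |
| 4, 5 | $(0,1,2)$ | $(0,1,2)$ | $(2,0,-2)$ | $(0,1,2)$ | $(2,-1,-1)$ |
| 6 | $(3,1,0)$ | $(2,1,0)$ | | $(3,0,0)$ | |

Every entry is forced. The balances follow from Lemma 1, and PE determines the allocation when the three demands sum to $3$. In all other rounds, one agent demands $1$ and another demands $3$. If the former has balance $0$, (CF4) gives them their unit. The remaining cases are phase 3 of $I$ and phase 6 of $I'$. There, at the start of each round, the former has balance at most $-1$ and the latter has balance at least $2$. Hence (CF5) and PE give all three units to the latter.

Agent 1 therefore obtains $5R$ in $I$ and $6R$ in $I'$ under $C$. Under $M$, their expected utility in $I$ is at least that in $I'$, since they can report their smaller demands from $I'$. So it exceeds the benchmark by at least $R/2$ in $I$, or falls short by at least $R/2$ in $I'$. Total utilities under $M$ and $C$ agree, so in either case the expected total shortfall is at least $R/2$. ∎

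## 5 TwoPass Mechanism

We first describe the rules that TwoPass can imitate. Each agent has an *account* $x_i\ge 0$, initially zero, which records what they have been charged. A rule caps the agent's consumption according to this account and a common *level* $\theta$.

**Definition 3.** A *cap rule of length $L$* consists of functions $h_{i,t}(x,\theta)\ge0$, for $x\ge0$ and $0\le\theta\le L$, such that:

- (R1) $h_{i,t}(x,\theta)$ is nonincreasing in $x$, and $x+h_{i,t}(x,\theta)$ is nondecreasing in $x$;
- (R2) $h_{i,t}(x,0)\le e_i$ and $h_{i,t}(x,L)\ge Ke_i$;
- (R3) $h_{i,t}$ is nondecreasing in $\theta$, and $e_i+h_{i,t}(x,\theta+s)\le2^s\,(e_i+h_{i,t}(x,\theta))$ for $s\ge0$.

Set $h_{i,t}(x,\theta)=h_{i,t}(x,L)$ for $\theta>L$. Levels above $L$ dispose of unwanted resources through a minimum $m_i(\theta)=e_i\min(1,(\theta-L)^+)$, which never exceeds the cap. The *draw* of an agent who reports $r$ is
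$$g_{i,t}(x,r,\theta)=\max\big(m_i(\theta),\,\min(r,h_{i,t}(x,\theta))\big).$$
Each rule is designated either *gross* or *net*. A draw $b$ adds $b$ to the account under a gross rule, and $\min(r,b)$ under a net rule.

The draw is continuous and nondecreasing in $\theta$. Since $2^s\le1+s$ on $[0,1]$,
$$g_{i,t}(x,r,\theta+s)-g_{i,t}(x,r,\theta)\le s\,\big(e_i+g_{i,t}(x,r,\theta)\big)\qquad(0\le s\le1).\tag{1}$$

The draws sum to at most $E$ at level $0$ and to at least $E$ at level $L+1$. The *cleared mechanism* of a rule allocates and charges the draws at a level $\theta^*$ where they sum to $E$. It is PE on $K$-bounded demands: if $\theta^*\le L$ nobody exceeds their demand, and otherwise every demand is met. It need not be SP. TwoPass replaces the common level by a local one.

> **Algorithm 1: TwoPass**
>
> Set $\varepsilon=((L+1)K/N)^{1/3}$ and $\mu=\varepsilon E/(L+1)$. Draw a uniformly random order $\sigma$ of the agents, once. In each round $t$:
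>
> **Forward pass.** Start with the pot $y_0=0$. For $k=1,\dots,n$, with $i=\sigma(k)$:
> 1. Find $y_k\ge0$ such that $y_k+g_{i,t}(x_i,r_{i,t},y_k/\mu)=y_{k-1}+e_i$.
> 2. Set $b_i=y_{k-1}+e_i-y_k$, and give agent $i$ the amount $f_i=\min(r_{i,t},b_i)$.
> 3. Add $b_i$ (gross) or $f_i$ (net) to $x_i$.
>
> **Backward pass.** For $k=n,\dots,1$, give agent $\sigma(k)$ as much of the unallocated supply as possible, up to a total of $r_{\sigma(k),t}$. Do not change the accounts.

The left side in step 1 is continuous, strictly increasing, and unbounded in $y_k$, and it is at most $e_i$ at $y_k=0$. So the solution exists and is unique. If $y_k>(L+1)\mu$, then $b_i\ge e_i$ and $y_k\le y_{k-1}$. By induction,
$$0\le y_k\le(L+1)\mu=\varepsilon E,\qquad\sum_ib_i=E-y_n.\tag{2}$$
The forward pass is thus feasible. No agent receives more than their report, and the backward pass meets all reports or exhausts the supply. This proves the following.

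**Proposition 3.** *TwoPass is ex post PE.*

### 5.1 Strategyproofness

The next lemma shows that each agent faces a single-agent problem.

**Lemma 2.** *Fix $\sigma$, an agent $i$, and the report sequences of the others. There are numbers $B_t\in[0,e_i]$ and $F_t$, and functions $H_t$, none depending on any report of agent $i$, with the following properties. The function $H_t$ satisfies (R1) and $H_t(x)\ge\max(B_t,h_{i,t}(x,0))$. With account $x$ and report $r$ in round $t$,*
$$f_i=\min(r,H_t(x)),\qquad b_i=\max(B_t,f_i),\qquad a_{i,t}=\min\big(r,\max(H_t(x),F_t)\big).$$

*Proof.* Let $i=\sigma(k)$. By induction on rounds and positions, the accounts and draws of $\sigma(1),\dots,\sigma(k-1)$ depend only on the reports of these agents. So does $Y=y_{k-1}+e_i$.

For a continuous nondecreasing function $\psi\ge0$, the set of $b\in[0,Y]$ with $b\le\psi((Y-b)/\mu)$ is an interval $[0,\langle\psi\rangle]$. Hence $\langle\cdot\rangle$ is monotone and commutes with pointwise maxima and minima. It maps a constant $r$ to $\min(r,Y)$. It also satisfies $\langle\psi+\delta\rangle\le\langle\psi\rangle+\delta$ for $\delta\ge0$, because if $b\ge\delta$ qualifies for $\psi+\delta$, then $b-\delta$ qualifies for $\psi$.

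Step 1 says that $b_i=\langle g_{i,t}(x,r,\cdot)\rangle$. Put $B_t=\langle m_i\rangle$ and $H_t(x)=\langle h_{i,t}(x,\cdot)\rangle$. The properties above give all claims about $B_t$, $H_t$, $b_i$, and $f_i$.

Finally, let
$$F_t=E-\sum_{j<k}f_{\sigma(j)}-\sum_{j>k}r_{\sigma(j),t}.$$
This does not depend on the reports of agent $i$. The backward pass serves all later agents first, so the amount that reaches agent $i$ is $(F_t-f_i)^+$. Therefore $a_{i,t}=\min(r,\max(f_i,F_t))$, which is the stated formula. ∎

Reversing the order is essential here. Agent $i$ can alter the accounts of later agents, but only their current reports appear in $F_t$.

**Theorem 2.** *For every cap rule, TwoPass is ex post SP. This holds for arbitrary demands and reports.*

*Proof.* Fix $\sigma$, an agent, and the reports of the others. Consider one round with true demand $d$, and drop the round index. By Lemma 2, a report $r$ at account $x$ is charged
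$$\chi(x,r)=\max(B,\min(r,H(x))),$$
where we replace $B$ by $0$ for a net rule. It yields utility $\min(r,v(x))$, where $v(x)=\min(d,\max(H(x),F))$ is the truthful utility.

**Changing the report.** For every account $x'$,
$$\min(r,v(x'))+\big(\chi(x',d)-\chi(x',r)\big)^+\le v(x').\tag{3}$$
This is clear unless $\chi(x',r)<\chi(x',d)$. In that case $\chi(x',d)>B$, so $\chi(x',d)=\min(d,H(x'))\le v(x')$. Also $\chi(x',r)<H(x')$, so $r\le\chi(x',r)$. Together these give (3).

**Changing the account.** For all $x$ and $x'$,
$$v(x')-v(x)+\big(x+\chi(x,d)-x'-\chi(x',d)\big)^+\le(x-x')^+.\tag{4}$$
By (R1), $v$ is nonincreasing and $x+\chi(x,d)$ is nondecreasing. This settles the case $x'\ge x$. If $x'<x$, both positive parts can be dropped, and (4) follows from
$$v(x')-v(x)\le\min(d,H(x'))-\min(d,H(x))=\chi(x',d)-\chi(x,d).$$
For the equality, note that $\chi(\cdot,d)=\min(d,H(\cdot))$ if $d\ge B$, and that both differences vanish if $d<B$.

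Now let $x_t$ and $u_t$ be the end-of-round account and the utility under truthful reporting. Let $x'_t$ and $u'_t$ be those under any other report sequence. Adding (3) and (4) at $x=x_{t-1}$ and $x'=x'_{t-1}$ gives
$$u'_t-u_t+(x_t-x'_t)^+\le(x_{t-1}-x'_{t-1})^+.$$
Since $x_0=x'_0=0$, summing over $t\le T$ yields $\sum_tu'_t\le\sum_tu_t$. ∎

### 5.2 Tracking the Cleared Mechanism

The order is reused, so the accounts become correlated with it. The next lemma lets us avoid analyzing this correlation.

**Lemma 3.** *Fix $\sigma$, a round, and the reports. Let $S(\mathbf x)$ be the accounts after a forward pass that starts from accounts $\mathbf x$. Then $\|S(\mathbf x')-S(\mathbf x)\|_+\le\|\mathbf x'-\mathbf x\|_+$.*

*Proof.* Suppose first that $\mathbf x'\ge\mathbf x$. A larger account weakly lowers the draw at every level, so step 1 gives $y'_k\ge y_k$ by induction on $k$. An agent's new account is nondecreasing in both the old account and the level. Hence $S(\mathbf x')\ge S(\mathbf x)$.

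Under a gross rule, the total charge is $E-y_n$. Under a net rule, it is
$$E-y_n-\sum_k\big(m_{\sigma(k)}(y_k/\mu)-r_{\sigma(k),t}\big)^+.$$
Both are nonincreasing in the pots, so the total charge from $\mathbf x'$ is at most that from $\mathbf x$. This proves the claim when $\mathbf x'\ge\mathbf x$.

In general, let $\mathbf x''$ be the coordinatewise maximum of $\mathbf x$ and $\mathbf x'$. Then
$$\|S(\mathbf x')-S(\mathbf x)\|_+\le\|S(\mathbf x'')-S(\mathbf x)\|_+\le\|\mathbf x''-\mathbf x\|_+=\|\mathbf x'-\mathbf x\|_+.\qquad∎$$

We next bound the error of a single forward pass.

**Lemma 4.** *Let $\varepsilon\le1$. Fix a round $t$, its reports, a level $\theta\ge0$, and a vector $\mathbf a$ with $0\le a_i\le Ke_i$ and $\sum_ia_i=E$, none depending on $\sigma$. Run the forward pass from accounts such that each $x_{\sigma(k)}$ is determined by $\sigma(1),\dots,\sigma(k)$. Write $g_i(\cdot)=g_{i,t}(x_i,r_{i,t},\cdot)$, and suppose that $g_i(\theta)\ge a_i$ for every $i$ and $\sigma$. Then*
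$$\mathbb E\sum_i\big(b_i-g_i(\theta+\varepsilon)\big)^+\le\tfrac52\varepsilon E.$$

*Proof.* Let $\xi_i=e_i-a_i$ and $V=\sum_i\xi_i^2$. Then $\sum_i\xi_i=0$. Since $\xi_i^2\le(K-2)e_ia_i+e_i^2$, we have $V\le KE^2/N$.

Put $w=\varepsilon\mu$. Let $\varphi$ be the convex function that vanishes on $(-\infty,0]$ and has derivative $\varphi'(z)=\min(1,z^+/w)$. Let $z_k=y_k-\mu\theta$, so that $\varphi(z_0)=0$. For $i=\sigma(k)$ we have $z_k+(b_i-a_i)=z_{k-1}+\xi_i$. Since $\varphi$ is convex and $\varphi'$ is $(1/w)$-Lipschitz,
$$\varphi(z_k)+\varphi'(z_k)(b_i-a_i)\le\varphi(z_{k-1}+\xi_i)\le\varphi(z_{k-1})+\varphi'(z_{k-1})\xi_i+\frac{\xi_i^2}{2w}.$$

We claim that $\varphi'(z_k)(b_i-a_i)\ge(b_i-g_i(\theta+\varepsilon))^+$. Recall that $b_i=g_i(\theta+z_k/\mu)$. The left side is nonnegative, because $z_k>0$ implies $b_i\ge g_i(\theta)\ge a_i$. The right side is positive only if $z_k>w$. In that case $\varphi'(z_k)=1$, and the claim follows from $a_i\le g_i(\theta+\varepsilon)$.

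Summing over $k$ gives
$$\sum_i\big(b_i-g_i(\theta+\varepsilon)\big)^+\le\frac V{2w}+\sum_k\varphi'(z_{k-1})\,\xi_{\sigma(k)}.$$
Condition on $\sigma(1),\dots,\sigma(k-1)$. This fixes $\varphi'(z_{k-1})\in[0,1]$. The conditional mean of $\xi_{\sigma(k)}$ is the average of $\xi$ over the $j=n-k+1$ remaining agents, who form a uniformly random $j$-subset. Samples drawn without replacement have nonpositive covariance, so this average has second moment at most $V/(nj)$. The last sum therefore has expectation at most $\sum_{j=1}^n\sqrt{V/(nj)}\le2\sqrt V$.

Finally, the choice of $\varepsilon$ and $\mu$ gives $V/(2w)\le\varepsilon E/2$ and $\sqrt V\le\varepsilon^{3/2}E\le\varepsilon E$. ∎

**Theorem 3.** *Let $C$ be the cleared mechanism of a cap rule of length $L$. For all $K$-bounded demands and every $T$,*
$$\mathrm{Loss}_T(\text{TwoPass},C)\le9\left(\frac{(L+1)K}{N}\right)^{1/3}.$$

*Proof.* The bound is $9\varepsilon$, so we may assume $\varepsilon\le1$. Let $\theta^*_t$, $\mathbf a^*_t$, and $\mathbf x^*_t$ be the level, allocation, and end-of-round accounts of $C$. These do not depend on $\sigma$. Let $\mathbf b_t$ and $\mathbf x_t$ be the draws and end-of-round accounts of TwoPass, and let $S_t$ be the map of Lemma 3.

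**Step 1: accounts.** Consider a hypothetical forward pass in round $t$ that starts from $\mathbf x^*_{t-1}$, and call its draws $\tilde{\mathbf b}$. Lemma 4 with $\theta=\theta^*_t$ and $\mathbf a=\mathbf a_t^*$, together with (1), gives
$$\mathbb E\|\tilde{\mathbf b}-\mathbf a^*_t\|_+\le\tfrac52\varepsilon E+2\varepsilon E.$$
By (2), $\|\mathbf a^*_t-\tilde{\mathbf b}\|_+\le\|\tilde{\mathbf b}-\mathbf a^*_t\|_++\varepsilon E$. Charges are nondecreasing, $1$-Lipschitz functions of draws, so
$$\mathbb E\|\mathbf x^*_t-S_t(\mathbf x^*_{t-1})\|_+\le\tfrac{11}2\varepsilon E.$$
By Lemma 3, for every $\sigma$,
$$\|\mathbf x^*_t-\mathbf x_t\|_+\le\|\mathbf x^*_t-S_t(\mathbf x^*_{t-1})\|_++\|\mathbf x^*_{t-1}-\mathbf x_{t-1}\|_+.$$
Thus $\mathbb E\|\mathbf x^*_T-\mathbf x_T\|_+\le\frac{11}2\varepsilon TE$. For a net rule, $U^C_{i,T}=x^*_{i,T}$, and the utility under TwoPass satisfies $U_{i,T}\ge x_{i,T}$. This completes the proof for net rules.

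**Step 2: charges for unwanted units.** For a gross rule,
$$U^C_{i,T}=x^*_{i,T}-\sum_{t\le T}(a^*_{i,t}-d_{i,t})^+,\qquad U_{i,T}\ge x_{i,T}-\sum_{t\le T}(b_{i,t}-d_{i,t})^+.$$
Consequently,
$$U^C_{i,T}-U_{i,T}\le x^*_{i,T}-x_{i,T}+\sum_{t\le T}\big(b_{i,t}-\max(d_{i,t},a^*_{i,t})\big)^+.\tag{5}$$

Fix $t$ and let $\theta=\max(\theta^*_t,L)$. At levels of at least $L$, the draw is the maximum of $d_{i,t}$ and $m_i$, whatever the account. So for every account,
$$g_i(\theta)=\max(d_{i,t},a^*_{i,t})\qquad\text{and}\qquad g_i(\theta+\varepsilon)\le g_i(\theta)+\varepsilon e_i.$$
The actual account of agent $\sigma(k)$ is determined by $\sigma(1),\dots,\sigma(k)$. Hence Lemma 4 applies to the actual forward pass with $\mathbf a=\mathbf a^*_t$. It shows that the round-$t$ terms of (5), summed over agents, have expectation at most $\frac52\varepsilon E+\varepsilon E$. Adding the bound from Step 1 gives $9\varepsilon TE$. ∎

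## 6 Fairness Guarantees

### 6.1 Credit Fairness

Let $\ell=\log_2(K+1)$. The *credit rule* is the gross rule of length $L=2\ell$ with
$$h_{i,t}(x,\theta)=\min\big((te_i-x)^+,\,2^\theta e_i\big)+\big(2^{(\theta-\ell)^+}-1\big)e_i.$$
Conditions (R1) and (R2) are immediate. For (R3), note that $e_i+h_{i,t}$ is a sum of two nondecreasing terms, each of which grows by a factor of at most $2^s$ when $\theta$ grows by $s$.

**Theorem 4.** *With the credit rule, TwoPass is ex post SP, PE, and SI on arbitrary demands. For all $K$-bounded demands and every $T$,*
$$\mathrm{Loss}_T(\text{TwoPass},\mathrm{CMM})\le9\left(\frac{K\,(1+2\log_2(K+1))}{N}\right)^{1/3}.$$

*Proof.* SP and PE follow from Theorem 2 and Proposition 3.

**Loss.** In the cleared mechanism, $x_i$ is the cumulative allocation, so $(te_i-x_i)^+=\kappa_i$. For $K$-bounded demands, the draw is

- $\min(d_{i,t},\kappa_i,2^\theta e_i)$ for $\theta\in[0,\ell]$;
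- $\min(d_{i,t},\kappa_i+(2^{\theta-\ell}-1)e_i)$ for $\theta\in[\ell,2\ell]$;
- $\max(d_{i,t},(\theta-2\ell)e_i)$ for $\theta\in[2\ell,2\ell+1]$.

This path is coordinatewise nondecreasing and runs through all allocations in the three cases of CMM. Only one allocation on it sums to $E$. So the cleared mechanism is CMM, and Theorem 3 applies.

**Sharing incentives.** Fix a truthful agent and drop their index. Let $G_t=\sum_{\tau\le t}(f_\tau-\min(d_\tau,e))$. The backward pass only adds utility, so it suffices to prove $G_t\ge0$.

In every round, $f_t-\min(d_t,e)\ge b_t-e$. This is clear if $b_t=f_t$. Otherwise, $f_t=d_t$ and $b_t=B_t\le e$ by Lemma 2. Summing over rounds gives $G_t\ge x_t-te$.

We now use induction, starting from $G_0=0$. If $f_t\ge\min(d_t,e)$, then $G_t\ge G_{t-1}\ge0$. Otherwise, Lemma 2 gives
$$e>f_t=H_t(x_{t-1})\ge\min\big((te-x_{t-1})^+,e\big).$$
Then $x_t\ge x_{t-1}+f_t\ge te$, and again $G_t\ge0$. ∎

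### 6.2 Dynamic Max-Min Fairness

For $\alpha\in[0,1]$, let $\mathrm{DMMF}_\alpha$ be DMMF with a guaranteed share $\alpha$ [6, 13]. It meets all demands when they sum to at most $E$. Otherwise, it allocates
$$a_{i,t}=\min\big(d_{i,t},\,\max(\alpha e_i,\ \lambda e_i-U_{i,t-1})\big),$$
with $\lambda\ge0$ chosen to exhaust the supply.

The range of $\lambda$ grows with $t$, so using it as the level would make the bound depend on the horizon. We instead smooth the rule and show that the smoothing has little cumulative effect. The proofs for this subsection are in Appendix B.

**Theorem 5.** *For every $\alpha\in[0,1]$, there is a cap rule with which TwoPass is ex post SP and PE and always gives $a_{i,t}\ge\min(r_{i,t},\alpha e_i)$. In particular, it satisfies SI when $\alpha=1$. For all $K$-bounded demands and every $T$,*
$$\mathrm{Loss}_T(\text{TwoPass},\mathrm{DMMF}_\alpha)\le16\left(\frac{K\ln^2(K+1)}{N}\right)^{1/5}.$$

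The loss vanishes whenever $K=o(N/\log^2N)$. For $\alpha=0$, this range is optimal up to the logarithmic factor.

**Proposition 4.** *Let $n$ be a multiple of $3$ and let endowments be $1$. If $M$ is ex post PE and SP in expectation, then $\mathrm{Loss}_n(M,\mathrm{DMMF}_0)\ge1/96$ for some $n$-bounded demands.*

## 7 Conclusion

Credit fairness is incompatible with SP and PE even without anonymity. Yet when bursts are small relative to the pool, the incompatibility affects only a vanishing share of the resources. TwoPass keeps SP, PE, and SI exactly and approaches credit-fair utilities at a rate independent of the horizon.

Several questions remain. For constant $K\ge3$, the optimal loss against credit fairness lies between $\Omega(N^{-1})$ and $O(N^{-1/3})$. Our constants make the upper bound informative only for very large pools, and we have not evaluated the mechanism on traces. Theorem 4 concerns CMM, and we do not know whether LendRecoup itself can be tracked independently of the horizon. It is also open whether a deterministic SP and PE mechanism can have vanishing loss.

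## A Omitted Material from Section 4

### A.1 Proof of Proposition 1

Cases 1 and 2 allocate $E$ without exceeding any demand, and case 3 meets every demand. So CMM is PE. We verify credit fairness with $\Delta c_{i,t}=e_i-a_{i,t}$.

**(CF1).** Either $a_{i,t}=u_{i,t}$, or case 3 applies and $u_{i,t}<a_{i,t}\le e_i$.

**(CF2) and (CF3).** The allocations sum to $E$. Hence $\sum_{j\ne i}(u_{j,t}-e_j)\le e_i-a_{i,t}$ and $\sum_i\Delta c_{i,t}=0$.

**(CF4).** In every case, $a_{i,t}\ge\min(d_{i,t},\kappa_i,e_i)$.

**(CF5).** In case 1, no agent $j$ exceeds $\kappa_j$. In the other cases, every agent $i$ receives at least $\min(d_{i,t},\kappa_i)$. ∎

## B Omitted Material from Section 6

### B.1 Proof of Theorem 5

Let $\eta=(K\ln^2(K+1)/N)^{1/5}$, $\gamma=\min(1,\eta^2)$, and $Q=\ln(K+1)/\gamma\ge1$. Define
$$\pi_{i,t}(x,a)=\log_2\Big(1+\frac a{e_i}\Big)+Q\log_2\Big(1+\frac{x+a}{te_i}\Big),\qquad A_{i,t}(x,\theta)=\min\{a\ge0:\pi_{i,t}(x,a)\ge\theta\}.$$
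The function $\pi_{i,t}$ is strictly increasing in both arguments, and $\pi_{i,t}(x,A_{i,t}(x,\theta))=\theta$ whenever $A_{i,t}(x,\theta)>0$. We use the net rule of length $L=(Q+1)\log_2(K+1)$ given by
$$h_{i,t}(x,\theta)=\max\big(\alpha e_i,\,A_{i,t}(\bar x,\theta)\big),\qquad\bar x=\min(x,K(t-1)e_i).$$

We check Definition 3, omitting subscripts.

**(R1).** The function $A$ is nonincreasing in $x$. Suppose that $x<x'$ but $x'+A'<x+A$, where $A=A(x,\theta)$ and $A'=A(x',\theta)$. Then $A'<A$, and $\theta\le\pi(x',A')<\pi(x,A)=\theta$, a contradiction. Truncating $x$ and taking a maximum with a constant preserve (R1).

**(R2).** We have $h(x,0)=\alpha e$. Also $\pi(\bar x,Ke)\le L$, so $h(x,L)\ge Ke$.

**(R3).** The function $A$ is nondecreasing in $\theta$. When $\theta$ rises by $s$, the value $\pi(\bar x,A(\bar x,\theta))$ rises by at most $s$, and hence so does $\log_2(1+A/e)$. Taking a maximum with a constant preserves this.

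SP and PE follow from Theorem 2 and Proposition 3, and the guaranteed share follows from Lemma 2. It remains to compare the cleared mechanism $C$ with $\mathrm{DMMF}_\alpha$.

**Lemma 5.** *For $K$-bounded demands, $\mathrm{Loss}_T(C,\mathrm{DMMF}_\alpha)\le\sqrt\gamma$.*

*Proof.* Unstarred quantities refer to $C$ and starred ones to $\mathrm{DMMF}_\alpha$. In round $t$ of $C$, agent $i$ has $x=\bar x=U_{i,t-1}$. Put
$$p_{i,t}=te_i+U_{i,t},\qquad q_{i,t}=te_i+U^*_{i,t},\qquad\Phi_t=\sum_i\big(\sqrt{p_{i,t}}-\sqrt{q_{i,t}}\big)^2.$$
Fix $t\ge1$, and write $u_i,u_i^*$ for the round-$t$ utilities and $\omega_i=\sqrt{q_{i,t}/p_{i,t}}$. The function $(\sqrt p-\sqrt q)^2$ is jointly convex, and $2-\omega-1/\omega\le0$. Therefore
$$\begin{aligned}\Phi_t-\Phi_{t-1}&\le\sum_i\big[(e_i+u_i)(1-\omega_i)+(e_i+u_i^*)(1-1/\omega_i)\big]\\&\le\sum_i\big[(u_i-u_i^*)^+(1-\omega_i)+(u_i^*-u_i)^+(1-1/\omega_i)\big].\end{aligned}\tag{6}$$
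If total demand is at most $E$, the right side is zero. Otherwise, let $\theta<L$ and $\lambda$ be the clearing parameters of the two mechanisms, and define $\rho>0$ by $\rho^2=(1+\lambda/t)2^{-\theta/Q}$. In this case utilities equal allocations.

*Case 1: $u_i>u_i^*$.* Here $u_i^*<d_{i,t}$, so $u_i^*\ge\alpha e_i$ and $q_{i,t}\ge(t+\lambda)e_i$. Since $u_i>\alpha e_i$, we have $0<u_i\le A_{i,t}(x,\theta)$ and $\pi_{i,t}(x,u_i)\le\theta$. Thus $p_{i,t}\le te_i2^{\theta/Q}$, and $\omega_i\ge\rho$.

*Case 2: $u_i<u_i^*$.* Here $u_i<d_{i,t}$, so $u_i\ge\alpha e_i$ and $\pi_{i,t}(x,u_i)\ge\theta$. As $u_i\le Ke_i$, this gives $p_{i,t}\ge te_i2^{\theta/Q}\exp(-\gamma)$. Since $u_i^*>\alpha e_i$, we have $q_{i,t}\le(t+\lambda)e_i$. Thus $\omega_i\le\rho\exp(\gamma/2)$.

Both mechanisms are PE, so $X=\sum_i(u_i-u_i^*)^+=\sum_i(u_i^*-u_i)^+\le E$. By (6) and the AM–GM inequality,
$$\Phi_t-\Phi_{t-1}\le X\Big(2-\rho-\frac{\exp(-\gamma/2)}\rho\Big)\le2X\big(1-\exp(-\gamma/4)\big)\le\frac{\gamma E}2.$$
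Hence $\Phi_T\le\gamma TE/2$. By the Cauchy–Schwarz inequality,
$$\sum_i|U_{i,T}-U^*_{i,T}|\le\sqrt{\Phi_T}\,\Big(2\sum_i(p_{i,T}+q_{i,T})\Big)^{1/2}\le\sqrt{\frac{\gamma TE}2\cdot8TE}=2\sqrt\gamma\,TE.$$
The total shortfall is half of the left side. ∎

If $\eta>1$, the bound in Theorem 5 is trivial. Otherwise $\sqrt\gamma=\eta$, and
$$L+1\le3Q\log_2(K+1)\le\frac{4.4\ln^2(K+1)}{\eta^2}.$$
So $(L+1)K/N\le4.4\eta^3$. Theorem 3, Lemma 5, and the triangle inequality bound the loss by $9\cdot4.4^{1/3}\eta+\eta\le16\eta$. ∎

### B.2 Proof of Proposition 4

We replicate the manipulation of Freeman et al. [8], in the form given in [6]. Split the agents into $n/3$ triples, and give each triple three rounds in which all other agents demand zero. In the *high* version, the triple's demands are $(E,E,0)$, $(E,0,E)$, and $(E,E,0)$. In the *low* version, the first agent's first demand is $0$ instead. Under $\mathrm{DMMF}_0$, that agent receives $\frac E8(4+2+3)$ in the high version and $\frac E8(0+4+6)$ in the low version.

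Choose the versions independently and uniformly. Fix one triple and the versions of all the others. By SP in expectation, the first agent's expected utility under $M$ is at least as large in the high version as in the low one. Their expected absolute deviation from $\mathrm{DMMF}_0$, averaged over the two versions, is therefore at least $E/16$. Summing over triples, the expected $\ell_1$ distance is at least $nE/48$. With $T=n$, some choice of versions has loss at least $1/96$. ∎
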